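# A Short Proof of Top-k Calibration for One-vs-All, Softmax, and Truncated Entropy Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lapin, Hein, and Schiele determined which of six multiclass losses are calibrated for the top-k error by solving a separate risk minimization problem for each loss. We give a shorter proof in which none of the positive results requires a minimizer. If two labels are ordered incorrectly, we raise one score and lower the other. Convexity and symmetry reduce the effect of this step to the derivative of a single loss term. This settles the softmax loss and both smooth one-vs-all losses, and one exchange of labels extends the argument to the nonconvex truncated top-k entropy. Each of the two negative results takes one inequality. The proof yields explicit risk gaps, so it also applies when no minimizer exists. The same lemma establishes calibration of the top-k entropy and smooth top-k SVM losses.

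**Index Terms.** Multiclass classification, top-k error, top-k calibration, surrogate losses

## 1 Introduction

A classifier with many classes is often judged by whether the correct label appears among its $k$ highest scores. Training minimizes a surrogate for this error. The surrogate is *top-k calibrated* if minimizing its expected value forces the classifier to select $k$ most probable labels.

The main theoretical result of Lapin, Hein, and Schiele [1, § 4.1] decides this question for six losses. It is stated there as six propositions, which we collect in Theorem 1. In particular, the softmax loss is calibrated for every number of guesses, and the truncated top-$k$ entropy is calibrated for $k$ or more guesses. The proofs compute an optimal score vector and read off its order.

Calibration requires less than this. It is enough to show that a wrongly ordered score vector can be improved, and one improvement works for all the smooth convex losses. Table 1 compares the two approaches.

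**Table 1.** The six results and their proofs.

| Loss | Top-$s$ calibrated | Argument in [1] | Argument here |
|---|---|---|---|
| One-vs-all (OVA) SVM | no | binary minimizer | one inequality (Prop. 1) |
| OVA logistic | all $s$ | binary minimizer and its monotonicity | Lemma 2 (Prop. 2) |
| OVA smooth SVM | all $s$ | binary minimizer, in six cases | Lemma 2 (Prop. 2) |
| Multiclass SVM | no | case analysis and reduction to one variable | one inequality (Prop. 3) |
| Softmax | all $s$ | critical point | Lemma 2 (Prop. 4) |
| Truncated top-$k$ entropy | $s\ge k$ | infinite scores, rearrangement, critical point | Lemma 2 or one exchange (Prop. 5) |

The paper contains the following.

- In § 2, we review earlier proofs and the origins of the ideas we use.
- In § 3, we define the top-$k$ error and the losses.
- In § 4, we prove a lemma about a single pair of labels and deduce Theorem 1. We also apply the lemma to three losses whose calibration was left open in [1].

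## 2 Related Work

We first discuss calibration for the top-$k$ error, and then arguments that compare two labels.

**Top-k calibration.** Yang and Koyejo [2] clarified the treatment of ties and introduced the stronger definition of calibration that we adopt. They prove it for a family of Bregman divergences and apply the result to the softmax loss and to a modified truncated entropy. They also show that several nonsmooth top-$k$ hinge losses are not calibrated. Other approaches use strongly proper losses [3] or Fenchel–Young losses [4]. Zhu, Ying, and Yang [5] study the order of risk minimizers for a family that includes smoothed top-$k$ SVM losses of type $\beta$. Mao, Mohri, and Zhong [6] give quantitative top-$k$ bounds for the softmax and related losses, using comparison scores built from two class probabilities. In particular, a quadratic risk gap for the softmax loss is already known.

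**Order preservation.** Zhang [7] proved that minimizers of several multiclass risks preserve the order of the class probabilities, using exchanges of coordinates and first order conditions. The failure of the multiclass SVM when no class has a majority also appears there. Regret bounds for order preserving losses are developed in [8]. Our condition on one derivative is a multiclass analogue of the binary condition $\phi'(0)<0$ of Bartlett, Jordan, and McAuliffe [9].

The closest precedent for Lemma 2 is in [2]. There, two class probabilities are averaged and gradients are compared at a minimizer, in order to pass from top-$k$ calibration to smaller $k$ for convex symmetric losses. We also equalize two probabilities, but work at the wrongly ordered vector itself, which removes the need for minimizers. The sign condition we use is the classical Schur condition for symmetric convex functions [10], and the final step is the usual descent estimate for a smooth function.

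For an exact minimizer of the softmax risk, the calculation in [1] is already brief. The simplification here is that one equally brief argument serves all the positive results and directly covers approximate minimizers.

## 3 Loss Functions

This section fixes the setting and recalls the losses of [1]. The two lemmas of the paper are proved where they are stated, and the propositions are proved in the appendix.

**Notation.** The labels are $1,\dots,m$, and $e_y$ is the $y$-th basis vector. We fix an input and write $p$ for its conditional label distribution, which may have ties and zeros. A score vector $g\in\mathbb R^m$ incurs the loss $L_y(g)\ge0$ on label $y$. The conditional risk and its infimum are
$$R(g)=\sum_y p_yL_y(g),\qquad R^*=\inf_{g\in\mathbb R^m}R(g).$$
A loss is *symmetric* if it is unchanged when the label and the coordinates of $g$ are permuted together. We use $k$ for the parameter of a loss and $s$ for the number of guesses.

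### 3.1 Performance Metric

A *top-$s$ set* of $g$ is a set $A$ of $s$ labels such that $g_j\ge g_i$ whenever $j\in A$ and $i\notin A$. Predicting $A$ has expected top-$s$ error $1-\sum_{y\in A}p_y$. If scores are tied, $g$ may have several top-$s$ sets, and any of them may be predicted.

### 3.2 Multiclass Methods

**OVA.** Training one binary classifier per label with a margin loss $\phi$ corresponds to
$$L_y(g)=\phi(g_y)+\sum_{l\ne y}\phi(-g_l),\qquad R(g)=\sum_y\big[p_y\phi(g_y)+(1-p_y)\phi(-g_y)\big].$$
The hinge, logistic, and smooth hinge losses $\phi(z)$ are, respectively,
$$\max\{0,1-z\},\qquad \log(1+e^{-z}),\qquad \max_{0\le u\le1}\big\{u(1-z)-\tfrac\gamma2u^2\big\}\quad(\gamma>0).$$

**Multiclass SVM and softmax.** These are, respectively,
$$L_y(g)=\max\big\{0,\ \max_{l\ne y}(1+g_l-g_y)\big\},\qquad L_y(g)=\log\sum_l e^{g_l-g_y}.$$

**Truncated top-k entropy.** For $1\le k\le m$, let $J_y$ consist of $m-k$ lowest scoring labels other than $y$. The loss is
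$$L_y(g)=\log\Big(1+\sum_{l\in J_y}e^{g_l-g_y}\Big).$$

## 4 Optimal Scores and Top-k Calibration

We begin by reducing calibration to a statement about two labels. We then prove that statement for the losses above.

**Bayes optimality.** We call $g$ *top-$s$ optimal* if each of its top-$s$ sets has the smallest expected error among all sets of $s$ labels.

**Lemma 1.** *If $g$ is not top-$s$ optimal, then it has a top-$s$ set $A$ and labels $i\notin A$, $j\in A$ such that*
$$g_i\le g_j,\qquad \delta:=p_i-p_j>0.$$

*Proof.* A top-$s$ set without such a pair consists of $s$ most probable labels, so it has the smallest error. ∎

We call such a pair $(i,j)$ an *inversion at level $s$*, of size $\delta$.

**Calibration.** We use the definition of [2], with $\inf\emptyset=+\infty$.

**Definition 1.** A loss is *top-$s$ calibrated* if, for every $p$,
$$\inf\{R(g): g\text{ is not top-}s\text{ optimal}\}>R^*.$$

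For fixed $p$, the size of an inversion takes only finitely many positive values. It therefore suffices to find $c>0$, independent of $g$, such that every inversion at level $s$ gives
$$R(g)-R^*\ge c\,\delta^2. \tag{1}$$

The definition in [1] asks only that exact minimizers be Bayes optimal. Optimality is tested there by requiring every label that reaches the $s$-th largest score to reach the $s$-th largest probability. A top-$s$ optimal vector passes this test, since each such label lies in one of its top-$s$ sets. Our positive results thus imply those of [1]. Our negative results exhibit a constant exact minimizer for a distribution with distinct entries, which fails both definitions.

**Theorem 1** (Lapin, Hein, and Schiele [1], here in the sense of Definition 1).

1. *The OVA logistic, OVA smooth SVM (for every $\gamma>0$), and softmax losses are top-$s$ calibrated for all $1\le s\le m$.*
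2. *The truncated top-$k$ entropy is top-$s$ calibrated for all $k\le s\le m$.*
3. *If $m\ge3$ and $1\le s<m$, then neither the OVA SVM nor the multiclass SVM is top-$s$ calibrated.*

The conditions in part 3 exclude only binary classification and the trivial case of guessing every label.

### 4.1 Calibration of Multiclass Methods

The following lemma is the source of all the positive results. It allows weights of total mass less than one, so that it can be applied to a subset of the labels.

**Lemma 2.** *Let $L$ be a symmetric, convex, differentiable loss, and let $p_y\ge0$ satisfy $\sum_yp_y\le1$. Suppose $g_i\le g_j$ and $\delta=p_i-p_j>0$. Put*
$$\ell_y(t)=L_y\big(g+t(e_i-e_j)\big),\qquad r(t)=\sum_yp_y\ell_y(t).$$
*If every $\ell_y'$ is $M$-Lipschitz and $\ell_i'(0)\le-\kappa$, where $M,\kappa>0$, then*
$$r(\kappa\delta/M)\le r(0)-\frac{\kappa^2\delta^2}{2M}.$$

*Proof.* The function $h=r-\delta\ell_i$ is a nonnegative combination of the $\ell_y$ in which $i$ and $j$ have equal weight. It is therefore convex and symmetric about $t_0=(g_j-g_i)/2\ge0$, because reflection in $t_0$ exchanges the two moving scores. Hence $h'(0)\le h'(t_0)=0$, which gives $r'(0)\le-\kappa\delta$. Since $r'$ is $M$-Lipschitz, $r(t)\le r(0)-\kappa\delta t+Mt^2/2$ for $t\ge0$. Take $t=\kappa\delta/M$. ∎

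In words, the step starts by bringing the two scores together, which cannot hurt if the two labels have equal weight. The surplus weight $\delta$ on label $i$ then produces a strict gain.

We start with the OVA losses. For $m\ge3$, a small perturbation of the uniform distribution has distinct entries that are all below $1/2$. For such a distribution, no constant vector is top-$s$ optimal when $s<m$. Part 3 of Theorem 1 therefore follows from Propositions 1 and 3.

**Proposition 1.** *If all $p_y\le1/2$, then $g=(-1,\dots,-1)$ minimizes the OVA SVM risk.*

The two smooth OVA losses need no separate treatment.

**Proposition 2.** *Let $\phi\ge0$ be convex and nonincreasing, with a $b$-Lipschitz derivative and $\phi'(0)<0$. Then its OVA loss satisfies (1) at every level, with $c=\phi'(0)^2/(4b)$. This gives $c=1/4$ for the logistic loss and $c=\min\{\gamma,1/\gamma\}/4$ for the smooth hinge loss.*

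The same contrast holds for the two standard multiclass losses.

**Proposition 3.** *If all $p_y\le1/2$, then $g=0$ minimizes the multiclass SVM risk.*

**Proposition 4.** *The softmax loss satisfies (1) at every level, with $c=1/2$.*

The truncated entropy is a softmax loss on the $m-k+1$ lowest scoring labels. If both labels of an inversion lie in this set, Lemma 2 applies. Otherwise, the less probable label can take the place of the more probable one.

**Proposition 5.** *The truncated top-$k$ entropy satisfies (1) at every level $s\ge k$, with $c=1/2$.*

Propositions 2, 4, and 5 give parts 1 and 2, which completes Theorem 1.

Definition 1 matters for the truncated loss. If $2\le k<m$ and all $p_y>0$, then raising the largest score always lowers the risk, so there is no minimizer in $\mathbb R^m$. Proposition 5 shows that every minimizing sequence is nevertheless eventually top-$s$ optimal.

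### 4.2 Losses Without a Closed Form

This subsection is not needed for Theorem 1. Since Lemma 2 uses only a derivative bound, it also applies to three losses for which [1] left calibration open. They have the form
$$L_y(g)=\max_{x\in C}\Big\{\sum_{l\ne y}x_l(g_l-g_y)-\Omega(x)\Big\}, \tag{2}$$
where $x$ is indexed by the labels other than $y$. Write $|x|=\sum_lx_l$ and
$$\Delta_k^\alpha=\{x:|x|\le1,\ 0\le x_l\le|x|/k\},\qquad \Delta_k^\beta=\{x:|x|\le1,\ 0\le x_l\le1/k\}.$$
The *smooth top-$k$ SVM* losses take $C=\Delta_k^\alpha$ or $C=\Delta_k^\beta$, with $\Omega(x)=\frac\gamma2\|x\|_2^2-|x|$ and $\gamma>0$. The *top-$k$ entropy* takes $C=\Delta_k^\alpha$ and
$$\Omega(x)=\sum_lx_l\log x_l+(1-|x|)\log(1-|x|).$$

**Proposition 6.** *Both smooth top-$k$ SVM losses and the top-$k$ entropy are top-$s$ calibrated for all $k\le s\le m$.*

Smoothings of type $\beta$ were treated in [5]. We know of no earlier proof for the top-$k$ entropy.

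## 5 Conclusion

The positive calibration results of [1] have a common explanation. Once two labels are given equal weight, symmetry and convexity favor bringing their scores together, and the surplus weight on the more probable label makes the improvement strict. Truncation adds one exchange of labels. The argument gives a quadratic risk gap without locating a minimizer, and so it extends to losses defined only through convex conjugation.

## Appendix A: Proofs from § 4.1

### A.1 Proof of Proposition 1

The hinge loss is nonnegative and $1-p_y\ge p_y$, so
$$p_y\phi(z)+(1-p_y)\phi(-z)\ge p_y\big(\phi(z)+\phi(-z)\big)\ge2p_y.$$
Equality holds at $z=-1$. ∎

### A.2 Proof of Proposition 2

The derivative $\phi'$ is nonpositive and nondecreasing. Since $g_i\le g_j$, at least one of $g_i$ and $-g_j$ is nonpositive. Hence
$$\ell_i'(0)=\phi'(g_i)+\phi'(-g_j)\le\phi'(0).$$
Only two terms of each $\ell_y$ depend on $t$, so Lemma 2 applies with $\kappa=-\phi'(0)$ and $M=2b$.

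For the logistic loss, $\phi'(z)=-1/(1+e^z)$, so $\kappa=1/2$ and $b=1/4$. For the smooth hinge loss, $-\phi'(z)$ is $(1-z)/\gamma$ clipped to $[0,1]$, so $\kappa=\min\{1,1/\gamma\}$ and $b=1/\gamma$. ∎

### A.3 Proof of Proposition 3

Let $a$ be a highest scoring label, and let $d\ge0$ be its lead over the next one. Then $L_a(g)\ge1-d$, and $L_y(g)\ge1+d$ for $y\ne a$. Thus
$$R(g)\ge1+d(1-2p_a)\ge1=R(0).\qquad∎$$

### A.4 Proof of Proposition 4

Let $q(t)$ be the softmax probability vector of $g+t(e_i-e_j)$. Since $g_i\le g_j$, we have $q_i(0)\le q_j(0)$, and so
$$\ell_i'(0)=q_i(0)-q_j(0)-1\le-1,\qquad 0\le\ell_y''=q_i+q_j-(q_i-q_j)^2\le1.$$
Lemma 2 applies with $\kappa=M=1$. ∎

### A.5 Proof of Proposition 5

For a set $S$ of $m-k+1$ labels and $v\in\mathbb R^m$, let
$$F_S(v)=\sum_{y\in S}p_y\log\sum_{l\in S}e^{v_l-v_y}$$
be the softmax risk on $S$. Then
$$F_S(v)\ge R^*\quad\text{for all } S \text{ and } v. \tag{3}$$
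Indeed, keep the scores in $S$ fixed and let the others tend to $+\infty$. For $y\in S$, we eventually have $J_y=S\setminus\{y\}$. For $y\notin S$, we eventually have $J_y\subset S$, so $L_y\to0$. The risk therefore tends to $F_S(v)$.

Now let $(i,j)$ be an inversion of $g$ at level $s\ge k$, with top-$s$ set $A$. Let $S$ be the complement of $k-1$ highest scoring labels of $A$. Then $S$ contains $i$ and at least one label of $A$. We may take $J_y=S\setminus\{y\}$ for every $y\in S$, and the other losses are nonnegative, so $R(g)\ge F_S(g)$. By (3), it suffices to lower $F_S(g)$ by $\delta^2/2$ by changing $g$ or $S$.

If $j\in S$, this is Lemma 2 for the softmax loss on $S$, with $\kappa=M=1$ as in A.4.

If $j\notin S$, replace $i$ by $j$ in $S$ and give $j$ the score $g_i$. The only effect is that one weight changes from $p_i$ to $p_j$. The value therefore drops by
$$\delta\log\sum_{l\in S}e^{g_l-g_i}\ge\delta\log2\ge\delta^2/2,$$
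where the sum is over the original $S$. It is at least $2$ because $i$ and a label of $A$ each contribute at least $1$. ∎

## Appendix B: Proofs from § 4.2

### B.1 Proof of Proposition 6

We use a standard fact about conjugates [11, Ch. E]. If $\Omega$ is continuous and strongly convex on a nonempty compact convex set $C$, then $a\mapsto\max_{x\in C}\{\langle a,x\rangle-\Omega(x)\}$ is convex and differentiable. Its gradient is the unique maximizer and is Lipschitz in $a$.

Both choices of $\Omega$ meet these conditions. For the entropy, this holds because $(x\log x)''\ge1$ on $(0,1]$ and the last term is convex. Moreover, $C$ and $\Omega$ are invariant under permutations. The losses (2) thus satisfy the symmetry, convexity, and smoothness assumptions of Lemma 2, with $M$ independent of $g$.

Let $(i,j)$ be an inversion at level $s\ge k$, with top-$s$ set $A$. If $x$ attains the maximum defining $L_i(g)$, then
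$$\ell_i'(0)=-|x|-x_j\le-|x|.$$
It remains to bound $|x|$ from below independently of $g$.

Let $z$ equal $\varepsilon$ on $k$ labels of $A$ and zero elsewhere. Here $0<\varepsilon\le1/(2k)$ is fixed so that $\Omega(z)<0=\Omega(0)$. Any such $\varepsilon$ works for the entropy, and $\varepsilon<2/\gamma$ suffices for the SVM.

If $u\in C$ and $|u|\le1/(2k)$, then $u+z\in C$. Indeed, $|u+z|\le1$, and each coordinate is at most $|u|/k+\varepsilon=|u+z|/k$ in case $\alpha$ and at most $1/k$ in case $\beta$. By continuity, there is $0<\kappa\le1/(2k)$ such that
$$\Omega(u+z)<\Omega(u)\qquad\text{for all }u\in C\text{ with }|u|<\kappa.$$
By symmetry, $\kappa$ does not depend on $i$ or on the support of $z$.

Since $g_l\ge g_i$ on $A$, adding $z$ to any such $u$ strictly increases the objective in (2) for $y=i$. The maximizer must therefore satisfy $|x|\ge\kappa$, and Lemma 2 gives (1) with $c=\kappa^2/(2M)$. ∎
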